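# Identifying Best Soft Interventions through Hard Ones: A Quadratic Limit and a Threshold at Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen, Shanmugam, Dimakis and Shakkottai select the best of $K$ known soft interventions at a node $V$ by trying them and reweighting the samples. We ask how many samples could be saved if the experimenter could also force $V$ to any value. Suppose that $n$ such hard interventions guarantee simple regret $\epsilon$ under every downstream mechanism. For each fixed $\lambda>2$, we determine up to a constant factor the largest number of soft interventions that can be needed for regret $\lambda\epsilon$. For small $\epsilon$, it is $\sqrt{nK}/\epsilon$ when $K\le n$, and $n\min\{\ln(eK/n),\,n\}/\epsilon$ when $K>n$. At fixed accuracy the saving is therefore at most quadratic, however many arms there are. The factor two is a sharp threshold: for each fixed $1<\lambda<2$, the worst case over all $K$ is $2^{\Theta(n)}/\epsilon$.

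## 1 Introduction

A *soft* intervention at a node $V$ of a causal graph replaces the conditional $\mathrm P(V\mid pa(V))$ by another one. A *hard* intervention fixes the value of $V$. Sen et al. [1] study how to choose, among $K$ known soft interventions, the one that gives a downstream node $Y$ its largest mean. Their learner experiments with the soft interventions themselves. Since $V$ is observed, a sample drawn under one candidate is informative about the others, and importance sampling exploits this *information leakage*.

The interventions that one wants to deploy need not be the ones that one experiments with. In ad placement [2], the candidates are randomized scoring algorithms, but a test could impose any chosen score. In the image interpretation experiment of [1], the candidates are distributions over sets of superpixels, but the network can be run on any chosen set at the same cost.

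This freedom can help in two ways. If two candidates differ only on an event of probability $\delta$, soft experiments wait about $1/\delta$ rounds for each useful sample, while hard experiments do not wait. Hard experiments can also test groups of related values of $V$ that random sampling would almost never produce. This leads to our question: *If $n$ hard interventions suffice to find a nearly best soft intervention, how many soft interventions suffice?*

### 1.1 Main Contributions

Suppose that $n$ hard interventions guarantee simple regret $\epsilon$, and that we ask for regret $\lambda\epsilon$ from soft interventions alone.

**(Tight Trade-off)** For $\lambda>2$ we find the worst-case number of soft samples as a function of $n$, $K$ and $\epsilon$, with no logarithmic gap (Theorems 1 and 2). The same formula holds for every $\lambda>1$ when $K\le e^n$. It does not involve the number of values of $V$.

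**(Quadratic Limit)** For $\lambda>2$, a single non-adaptive batch of $O(n^2/\epsilon)$ soft samples always suffices. For some families, even adaptive soft learners need that many.

**(Threshold at Two)** For $1<\lambda<2$, the best bound that is independent of $K$ is $2^{\Theta(n)}/\epsilon$ (Theorems 1 and 3).

**(Hard Learners Certify Leakage)** The upper bounds come from a structural result (Theorem 4). Whenever a good hard learner exists, every subset of the arms has a mixture that is a good importance sampling design for that subset.

### 1.2 Related Work

Importance sampling for the selection of interventions was analyzed in [1, 3]. The model is also studied under the names mediator feedback and post-action context. Eldowa et al. [4] bound cumulative regret through a $\chi^2$-capacity of the arms. Shahverdikondori et al. [5] obtain the asymptotic fixed-confidence complexity as an optimization over mixtures of the arms. Liu et al. [6] show that sampling from outside the candidate set can reduce the variance of policy evaluation. To our knowledge, the largest possible saving in identification has not been studied.

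Two results on adaptivity are the closest to ours. Hanneke and Wang [7] extract a short list of good arms from any bandit learner by feeding it fabricated binary rewards. The resulting non-adaptive learner has exponential overhead, which they show is necessary for general reward classes. Maiti et al. [8] separate adaptive from non-adaptive linear bandits using many blocks whose values are cheaper to estimate than their best arms are to find. We use both ideas. Stronger forms of access have also been compared in agnostic learning [9] and in reinforcement learning with unknown dynamics [10].

Our other tools are also borrowed. The screening estimator is the logarithmic smoothing of Sakhi et al. [11], applied to centered weights. Its error is measured by a rescaled Győrfi–Vajda divergence [12]. The halving step is median elimination [13], which [8] also runs after a screening step. The examples use linearity testing [14, 15], its hardness from random samples [16], and the prefix weights of the Goldreich–Levin algorithm [17, 18].

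## 2 Problem Setting

Let $X=(V,pa(V))$ take values in a finite set $\mathcal X$. Arm $k\in[K]$ is a soft intervention, under which $X$ has a known law $P_k$. We call $(P_k)_{k\in[K]}$ a *family*. Every list of distributions on a finite set is a family, because $V$ may have no parents.

The *mechanism* is the unknown conditional law of $Y\in[0,1]$ given $X$. It is the same under all arms. Write $f(x)=\mathbb E[Y\mid X=x]$ and $Pg=\sum_xP(x)g(x)$. The reward of arm $k$ is $\mu_k=P_kf$, and $\mu^*=\max_k\mu_k$. The *Bernoulli mechanism $f$* is the one with mean $f$ and $Y\in\{0,1\}$.

**Two Kinds of Experiments:** Every experiment uses fresh randomness.

1. A *soft experiment* chooses $k$ and observes $X\sim P_k$ together with $Y$.
2. A *hard experiment* chooses $x\in\mathcal X$ and observes $Y$ drawn from the mechanism at $x$.

If $V$ has no parents, a hard experiment is exactly $do(V=x)$. Otherwise it is at least as powerful as a hard intervention, and our theorems hold for either notion (Appendix A). We impose no cost constraints on the arms.

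**Objectives:** A learner performs a fixed number of experiments, possibly adaptively and at random, and outputs an arm $\hat k$. Its *simple regret* is $\mathbb E[\mu^*-\mu_{\hat k}]$. For a given family, let $T_{\rm soft}(\epsilon)$ be the least number of soft experiments with which some learner has regret at most $\epsilon$ under every mechanism. Define $T_{\rm hard}(\epsilon)$ in the same way. Hard experiments can simulate soft ones, so $T_{\rm hard}\le T_{\rm soft}$. We study

$$
G_\lambda(n,K,\epsilon)=\sup\big\{T_{\rm soft}(\lambda\epsilon):\ \text{the family has at most $K$ arms and } T_{\rm hard}(\epsilon)\le n\big\}.
$$

## 3 Our Main Results

### 3.1 Definitions

**Measuring Leakage:** For $\gamma\ge2$, with the convention $0/0=0$, let

$$
D_\gamma(P\|R)=\sum_x\frac{(P(x)-R(x))^2}{P(x)+(\gamma-1)R(x)} .
$$

Each term is at most $|P(x)-R(x)|$, so $D_\gamma$ is finite and continuous. It is also convex in $R$. For a distribution $\nu$ on arms, write $P_\nu=\sum_k\nu_kP_k$.

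**Definition 1.** The *leakage radius* of a nonempty set $\mathcal A$ of arms is

$$
\rho_\gamma(\mathcal A)=\min_\nu\max_{k\in\mathcal A}D_\gamma(P_k\|P_\nu),
$$

where $\nu$ ranges over distributions on $\mathcal A$. A minimizing mixture $P_\nu$ is a *$\gamma$-center* of $\mathcal A$.

**Definition 2.** The *loss* in passing from $\mathcal A$ to a nonempty subset $\mathcal S$ is $\max_{k\in\mathcal A}\mu_k-\max_{k\in\mathcal S}\mu_k$.

Our learners shrink $[K]$ to a single arm in stages. Their regret is the sum of the expected losses.

### 3.2 Algorithm

The soft learners combine three routines.

**Algorithm 1: SCREEN$(\mathcal A,\gamma,\tau,m)$.**

1. Draw $\tau$ samples $(X_s,Y_s)$ from a $\gamma$-center $R$ of $\mathcal A$.
2. Keep the $m$ arms of $\mathcal A$ with the largest values of

$$
\hat Y_k=\frac\gamma\tau\sum_{s=1}^\tau\ln\left(1+\frac{Y_s}{\gamma}\Big(\frac{P_k(X_s)}{R(X_s)}-1\Big)\right).
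$$

**Algorithm 2: HALVE$(\mathcal A,t)$.** For phases $\ell=0,1,\dots$, while $m=|\mathcal A|\ge2$:

1. Let $R$ be an $m$-center of $\mathcal A$, and put $\bar R=\frac12R+\frac1{2m}\sum_{k\in\mathcal A}P_k$.
2. Draw $\tau_\ell=\lceil t2^{-\ell/4}\rceil$ samples from $\bar R$.
3. Replace $\mathcal A$ by its $\lfloor m/2\rfloor$ arms with the largest values of

$$
\tilde Y_k=\frac1{\tau_\ell}\sum_{s=1}^{\tau_\ell}Y_s\,\frac{P_k(X_s)-R(X_s)}{\bar R(X_s)} .
$$

**Algorithm 3: SHORTLIST.** Draw the random seed of a hard learner with budget $n$. Run it with this seed on all $2^n$ binary answer sequences, and keep the arms that it outputs.

The first two routines need only the known distributions $P_k$. The third needs a description of the hard learner, but performs no experiments.

### 3.3 Theoretical Guarantees

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge1$ and $\epsilon,\eta\in(0,1]$. Every family of $K$ arms with $T_{\rm hard}(\epsilon)\le n$ satisfies:*

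*(a) If $K\le n$, then $T_{\rm soft}(\eta\epsilon)\le C\sqrt{nK}/(\eta^2\epsilon)$.*

*(b) If $K>n$, then $T_{\rm soft}((1+\eta)\epsilon)\le Cn\ln(eK/n)/(\eta^2\epsilon)$.*

*(c) $T_{\rm soft}((2+\eta)\epsilon)\le Cn^2/(\eta^2\epsilon)$, and a non-adaptive learner achieves this bound.*

*(d) $T_{\rm soft}((1+\eta)\epsilon)\le C2^n/(\eta^2\epsilon)$.*

To state the matching lower bound, let

$$
\Phi(n,K)=\begin{cases}\sqrt{nK},&K\le n,\\[2pt] n\min\{\ln(eK/n),\,n\},&K>n.\end{cases}
$$

In the next two theorems, $c>0$, $n_0$ and all implied constants depend only on $\lambda$.

**Theorem 2.** *Fix $\lambda>1$. For all $n\ge n_0$, $K\ge2$ and $0<\epsilon\le c$,*

$$
G_\lambda(n,K,\epsilon)\ \ge\ c\,\min\left\{\frac{\Phi(n,K)}{\epsilon},\ \frac K{\epsilon^2}\right\}.
$$

*If $\lambda>2$, or if $K\le e^n$, this bound is tight up to a constant factor.*

**Theorem 3.** *Fix $1<\lambda<2$. For all $n\ge n_0$, $0<\epsilon\le c$ and $e^n\le K\le\exp(2^{cn})$,*

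$$
G_\lambda(n,K,\epsilon)\ \ge\ \frac{c\,n\ln K}{\epsilon\,\ln\ln K}.
$$

*Together with Theorem 1(d), this gives $\sup_KG_\lambda(n,K,\epsilon)=2^{\Theta(n)}/\epsilon$.*

Thus the constant $2$ in Theorem 1(c) cannot be lowered, even if $n^2$ is replaced by any subexponential function of $n$.

**Comparison with the results in [1, 3, 4]:** The hardness parameters of [1, 3] are at least one, so their worst-case sample bounds are at least of order $1/\epsilon^2$. The $\chi^2$-capacity of [4] can be small, but $T_{\rm hard}$ does not control it. The rare-state family of Section 4, with $\delta=\epsilon$, has capacity at least $\epsilon(K-1)$ and $T_{\rm hard}(\epsilon)=0$. The leakage radius is controlled by $T_{\rm hard}$ for every family.

**Comparison with the result in [7]:** SHORTLIST followed by an ordinary bandit algorithm uses $O(2^n/\epsilon^2)$ samples. Leakage reduces this to $O(n^2/\epsilon)$ when $\lambda>2$. When $\lambda<2$, no method removes the exponential.

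## 4 Extremal Families

### 4.1 Rare States

The states are $\bot,1,\dots,m$. Arm $k\in\{1,\dots,m\}$ produces state $k$ with probability $\delta$, and $\bot$ otherwise. A hard learner never wastes a sample on $\bot$. This family is extremal for $K\le n$.

### 4.2 Parities and Prizes

Fix integers $B,d\ge1$ and $h\ge0$, and let $0<\delta\le1/3$. Put $w=0$ if $h=0$, and $w=1$ otherwise. For $a\in\mathbb F_2^{h+d}$, let $a'$ be its first $h$ coordinates (the *prefix*) and $a''$ its last $d$ coordinates. Write $\chi_a(u)=(-1)^{a\cdot u}$.

The states are $\bot$, the *parity states* $(b,u,s)\in[B]\times\mathbb F_2^{h+d}\times\{\pm1\}$, and the *prizes* $(b,p)\in[B]\times\mathbb F_2^h$. We call $b$ the *block*. There are $B2^{h+d+1}$ arms, indexed by $(b,a,\sigma)\in[B]\times\mathbb F_2^{h+d}\times\{\pm1\}$. Arm $(b,a,\sigma)$ produces:

- the parity state $(b,u,\sigma\chi_a(u))$, with $u$ uniform, with probability $2\delta$;
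- the prize $(b,a')$ with probability $w\delta$;
- the state $\bot$ otherwise.

For any mechanism, put

$$
\alpha_b=\mathbb E_u[f(b,u,1)+f(b,u,-1)],\qquad g_b(u)=f(b,u,1)-f(b,u,-1),\qquad \hat g_b(a)=\mathbb E_u[g_b(u)\chi_a(u)].
$$

Up to an additive constant common to all arms, the reward of $(b,a,\sigma)$ is $\delta$ times its *score*

$$
\alpha_b+\sigma\hat g_b(a)+w f(b,a'). \tag{1}
$$

Without prizes ($h=0$), a hard learner can estimate the best score in a block with $O(1)$ experiments, by a linearity test. A soft learner needs about $d$ useful samples per block. Taking $B\approx d\approx n$ gives the quadratic gap.

With prizes, the best arm can hide two advantages of size $\delta$, a parity and a prize. A hard learner with a small budget can find neither when it appears alone. However, a strong parity lets it decode the prefix, which locates the prize. It therefore loses only about one of the two advantages. A soft learner cannot read the prefix, and loses both.

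## 5 Discussion and Future Work

Hard interventions save at most a factor $O(\ln K/\epsilon)$ at any fixed slack $\lambda>1$. At slack above two, the conversion to soft interventions is also at most quadratic in the budget. Three questions remain open.

**Very Many Arms:** For $1<\lambda<2$ and $e^n<K\le\exp(2^{cn})$, Theorems 1(b) and 3 differ by a factor $\ln\ln K$. We also do not determine the worst case over $K$ at exactly $\lambda=2$.

**Gap Dependent Comparison:** Theorem 1 holds for each family, but compares worst cases over mechanisms. It would be useful to compare the two kinds of experiments at a fixed mechanism.

**Cost Budgets:** The cost constraints of [1] can exclude the centers that our algorithms use. We do not know the tight trade-off under such constraints.

## Appendix A: Variations of the Problem Setting

**Parents that cannot be chosen:** Under $do(V=v)$ the parents keep their known marginal, and $Y$ follows the same mechanism given $(v,pa(V))$. A hard experiment simulates this by drawing the parent values itself. Theorem 1 therefore applies to ordinary hard interventions. In the families of Section 4 the node $V$ has no parents, so the lower bounds apply as well.

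**Common support:** In [1] all arms have the same support. To arrange this in our examples, replace $P_k$ by $(1-\zeta)P_k+\zeta\,\mathrm{Unif}(\mathcal X)$. Every gap is multiplied by $1-\zeta$, and the law of a run of $T$ soft experiments changes by at most $\zeta T$ in total variation. The lower bounds persist for sufficiently small $\zeta$.

## Appendix B: Proofs

We use the following known result.

**Fact 1 [19].** *There is an absolute constant $C_0\ge1$ such that, for $m$-armed stochastic bandits with rewards in $[0,1]$, some learner using $N$ pulls has simple regret at most $C_0\sqrt{m/N}$.*

The learner runs MOSS and outputs the arm played in a uniformly random round. We also use the elementary bound

$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+y)\big)=-\tfrac12\ln(1-4y^2)\le\tfrac83y^2\qquad(|y|\le\tfrac14). \tag{2}
$$

In Sections B.1–B.3, fix a hard learner with $n\ge1$ experiments and regret at most $\epsilon$ under every mechanism.

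### B.1 Relating Hard Learners with the Leakage Radius

**Lemma 1.** *There is a distribution $Q$ on $\mathcal X$ such that, for all $g:\mathcal X\to[0,1]$ and all mixtures $P,P'$ of arms,*

$$
(P-P')g\le20\epsilon\max\{1,\sqrt{nQg}\}.
$$

*Proof.* Let $\mathbb P_0$ be the law of the learner's run under the Bernoulli mechanism $1/2$. Let $nQ(x)$ be its expected number of experiments at $x$. Put $\kappa=1/(4\max\{1,\sqrt{nQg}\})$, and let $\mathbb P_\pm$ be the laws under the Bernoulli mechanisms $\frac12\pm\kappa g$.

The chain rule, (2) and $g^2\le g$ give $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\frac83\kappa^2nQg\le\frac16$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2/\sqrt{12}<0.6$.

Let $\Delta=\max_kP_kg-\min_kP_kg$ and $Z=\max_kP_kg-P_{\hat k}g\in[0,\Delta]$. The two regrets are $\kappa\,\mathbb E_+Z$ and $\kappa\,\mathbb E_-[\Delta-Z]$. Hence

$$
2\epsilon\ge\kappa(\Delta+\mathbb E_+Z-\mathbb E_-Z)\ge0.4\,\kappa\Delta .
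$$

It follows that $(P-P')g\le\Delta\le5\epsilon/\kappa$. ∎

**Theorem 4.** *For every nonempty set $\mathcal A$ of arms:*

*(i) $\rho_\gamma(\mathcal A)\le40\epsilon\max\{1,\sqrt{n/\gamma}\}$ for all $\gamma\ge2$.*

*(ii) $\rho_\gamma(\mathcal A)\le(1+44n/\gamma)\,\epsilon$ for all $\gamma\ge4n$.*

*Proof.* Map each distribution $\nu$ on $\mathcal A$ to the set of distributions supported on $\arg\max_{k\in\mathcal A}D_\gamma(P_k\|P_\nu)$. This correspondence has nonempty convex values, and its graph is closed because $D_\gamma$ is continuous. By Kakutani's theorem it has a fixed point $\nu$.

Put $R=P_\nu$ and $D=\max_{k\in\mathcal A}D_\gamma(P_k\|R)$. Then $\rho_\gamma(\mathcal A)\le D$, and $D_\gamma(P_k\|R)=D$ whenever $\nu_k>0$. For these $k$, the distribution $P_k$ vanishes wherever $R$ does. Define

$$
f_k(x)=\frac{P_k(x)}{P_k(x)+(\gamma-1)R(x)}\in[0,1],
$$

with $f_k(x)=0$ if $R(x)=0$. We claim that

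$$
(P_k-R)f_k=(1-1/\gamma)D,\qquad\sum_k\nu_kf_k(x)\le1/\gamma\quad\text{for all }x. \tag{3}
$$

The identity holds because $P_k-R$ sums to zero and, on the support of $R$,

$$
f_k-\frac1\gamma=\Big(1-\frac1\gamma\Big)\frac{P_k-R}{P_k+(\gamma-1)R}.
$$

The inequality is Jensen's inequality for the concave function $y\mapsto y/(y+\gamma-1)$, since $\sum_k\nu_kP_k(x)/R(x)=1$.

(i) By (3), some $k$ with $\nu_k>0$ has $Qf_k\le1/\gamma$. Lemma 1 gives

$$
D/2\le(P_k-R)f_k\le20\epsilon\max\{1,\sqrt{n/\gamma}\}.
$$

(ii) Draw $k\sim\nu$ and run the hard learner under the Bernoulli mechanism $f_k$. Condition on its seed. Let $x_1,\dots,x_n$ be its experiments, and $j$ its output, when every answer is zero. Given $k$, this event has probability $z_k=\prod_i(1-f_k(x_i))$. By (3), $\sum_k\nu_kz_k\ge1-n/\gamma$.

On this event the regret is at least

$$
(P_k-P_j)f_k\ge(1-1/\gamma)D-\sum_x(P_j(x)-R(x))_+\,f_k(x).
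$$

Off this event it is nonnegative. Lemma 1 with $g=\mathbf 1\{P_j>R\}$ gives $\sum_x(P_j(x)-R(x))_+\le20\epsilon\sqrt n$. Multiply the last display by $\nu_kz_k$ and sum over $k$, using $z_k\le1$ and (3) in the negative term. Averaging over the seed gives

$$
\epsilon\ge\Big(1-\frac n\gamma\Big)\Big(1-\frac1\gamma\Big)D-\frac{20\epsilon\sqrt n}\gamma .
$$

With $y=n/\gamma\le1/4$, this implies $D\le\epsilon(1+20y)/(1-2y)\le\epsilon(1+44y)$. ∎

### B.2 Analysis of the Estimators

Both routines use the following observation. Let $i$ be a best arm in $\mathcal A$. Let $\xi_k$ be the error of an estimate of $\theta_k=\mu_k-Rf$. Let $\mathcal S$ consist of the arms with the largest estimates, and let $\Lambda$ be the loss. If $i\in\mathcal S$, then $\Lambda=0$. Otherwise every $k\in\mathcal S$ has $\theta_k+\xi_k\ge\theta_i+\xi_i$, and so

$$
\Lambda+\xi_i\le\xi_k\qquad\text{for all }k\in\mathcal S. \tag{4}
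$$

**Lemma 2.** *For $1\le m\le|\mathcal A|$, the expected loss of SCREEN$(\mathcal A,\gamma,\tau,m)$ is at most*

$$
\rho_\gamma(\mathcal A)+\frac\gamma\tau\ln\Big(1+\frac{|\mathcal A|}m\Big).
$$

*Proof.* Let $U_k=(P_k(X)/R(X)-1)/\gamma\ge-1/2$. We have

$$
\gamma\,\mathbb E[YU_k]=\theta_k-\sum_{x:R(x)=0}P_k(x)f(x)\le\theta_k. \tag{5}
$$

Put $r=\tau/\gamma$. Independence gives $\mathbb Ee^{r\hat Y_k}=(1+\mathbb E[YU_k])^\tau\le e^{r\theta_k}$, that is, $\mathbb Ee^{r\xi_k}\le1$.

For $y\in[0,1]$ and $u>-1$, concavity and $\ln(1+u)\ge u/(1+u)$ give

$$
\ln(1+yu)\ge y\ln(1+u)\ge yu-\frac{u^2}{1+u}.
$$

The quantity $\gamma\,\mathbb E[U_k^2/(1+U_k)]$ is the part of $D_\gamma(P_k\|R)$ contributed by states with $R(x)>0$. The remaining part is $\sum_{x:R(x)=0}P_k(x)$. Together with (5), this gives $\mathbb E\xi_k\ge-D_\gamma(P_k\|R)\ge-\rho_\gamma(\mathcal A)$.

Whether or not $i\in\mathcal S$, the observation above shows that

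$$
e^{r(\Lambda+\xi_i)}\le e^{r\xi_i}+\frac1m\sum_{k\in\mathcal A}e^{r\xi_k}.
$$

By Jensen's inequality, $\mathbb E\Lambda+\mathbb E\xi_i\le r^{-1}\ln(1+|\mathcal A|/m)$. ∎

**Lemma 3.** *Let $|\mathcal A|\le M$, $H=\sqrt{M\max\{M,n\}}$ and $\epsilon,\eta\in(0,1]$. With $t=440^2H/(\eta^2\epsilon)$, HALVE$(\mathcal A,t)$ uses $O(t)$ samples and has expected loss at most $\eta\epsilon$.*

*Proof.* Condition on the set $\mathcal A_\ell$ entering phase $\ell$, of size $m\le M2^{-\ell}$. For $k\in\mathcal A_\ell$ we have $\bar R\ge(P_k+(m-1)R)/(2m)$. Hence $\tilde Y_k$ is unbiased for $\theta_k$. By Theorem 4(i), the second moment of one summand is at most

$$
2m\,\rho_m(\mathcal A_\ell)\le80\epsilon\sqrt{m\max\{m,n\}}\le80\epsilon H2^{-\ell/2}.
$$

Therefore $\mathbb E|\xi_k|\le\sqrt{80\epsilon H/t}\;2^{-\ell/8}$.

Since $\lfloor m/2\rfloor\ge m/3$, (4) gives $\Lambda\le|\xi_i|+\frac3m\sum_{k\in\mathcal A_\ell}|\xi_k|$. The total expected loss is thus at most

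$$
4\sqrt{80\epsilon H/t}\,\sum_{\ell\ge0}2^{-\ell/8}\le440\sqrt{\epsilon H/t}=\eta\epsilon .
$$

The number of samples is at most $7t+\log_2M=O(t)$. ∎

### B.3 Putting it together: Proof of Theorem 1

SHORTLIST keeps at most $2^n$ arms and has expected loss at most $\epsilon$. To see this, consider the Bernoulli mechanism with the same mean as the true one. Under it, the hard learner has regret at most $\epsilon$ and always outputs an arm from the list belonging to its seed.

(a) Apply Lemma 3 to all arms, with $M=K$.

(b) Run SCREEN on all arms with

$$
m=n,\qquad\gamma=132n/\eta,\qquad\tau=\lceil3\gamma\ln(1+K/n)/(\eta\epsilon)\rceil .
$$

By Lemma 2 and Theorem 4(ii), the expected loss is at most $(1+2\eta/3)\epsilon$. Then apply Lemma 3 with $M=n$ and with $\eta/3$ in place of $\eta$.

(c) Run SHORTLIST, and then SCREEN with

$$
m=1,\qquad\gamma=88n/\eta,\qquad\tau=\lceil2\gamma\ln(1+2^n)/(\eta\epsilon)\rceil .
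$$

Theorem 4(ii) applies to every possible list. The two expected losses are therefore at most $\epsilon$ and $(1+\eta)\epsilon$. The sampling mixture depends only on the seed, so the learner is non-adaptive.

(d) Run SHORTLIST, and then apply Lemma 3 with $M=2^n$. ∎

### B.4 Soft Learners on the Extremal Families

**Lemma 4.** *In the rare-state family with $m\ge2$, every learner with $T$ soft experiments has worst-case regret at least $\frac1{20}\min\{\delta,\sqrt{\delta m/T}\}$.*

*Proof.* Let $\kappa=\frac15\min\{1,\sqrt{m/(\delta T)}\}$. Let $\mathbb P_0$ and $\mathbb P_k$ be the laws of the run under the Bernoulli mechanisms $\frac12$ and $\frac12+\kappa\mathbf 1_{\{k\}}$. The states $1,\dots,m$ receive $\delta T$ visits in expectation. By (2), Pinsker's inequality and concavity,

$$
\frac1m\sum_k\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le\sqrt{\frac{4\kappa^2\delta T}{3m}}<\frac14 .
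$$

Hence some $k$ has $\mathbb P_k(\hat k=k)\le1/m+1/4\le3/4$. Its mechanism gives regret at least $\delta\kappa/4$. ∎

**Lemma 5.** *In the family of Section 4.2, every learner with $T$ soft experiments has worst-case regret at least*

$$
(1+w)\,\delta\left(1-2^{-d/2}-\frac{4\delta T}{Bd}-\frac{w\delta T+1}{B2^h}\right).
$$

*Proof.* All mechanisms in this proof are Bernoulli. The *null* mechanism is $1/2$ on parity states and $0$ elsewhere. To obtain the *planted* mechanism, draw $(b,a)$ uniformly and modify the null one by setting

$$
f(b,u,s)=\mathbf 1\{s=\chi_a(u)\},\qquad f(b,a')=1 .
$$

By (1), the best score is then $2+w$. Every arm whose block and prefix are not $(b,a')$ has score $1$. It suffices to bound the probability that the output has block $b$ and prefix $a'$.

Condition on $(b,a')$, leaving $a''$ uniform. Generate a sequence $(u_i,z_i)_{i\ge1}$ in advance, with the $u_i$ independent and uniform. The $i$-th visit to a parity state of block $b$ uses $u=u_i$ and returns $Y=\mathbf 1\{s=z_i\}$, where $s$ is determined by the arm played. This is valid because $u$ is uniform under every arm of the block. Under the null mechanism the $z_i$ are independent fair signs. Under the planted one, $z_i=\chi_a(u_i)$.

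Let $\ell=\lfloor d/2\rfloor$. The vectors $u_1'',\dots,u_\ell''$ are linearly dependent with probability at most $\sum_{i=0}^{\ell-1}2^{i-d}\le2^{-d/2}$. Given any $u_1,\dots,u_\ell$ for which they are independent, the planted signs $z_1,\dots,z_\ell$ are also independent and fair. The first $\ell$ entries of the two sequences can therefore be coupled to agree, except with probability $2^{-d/2}$.

Use the same remaining randomness in both runs. If the entries agree, the runs coincide unless the null run visits parity states of block $b$ more than $\ell$ times, or visits the prize $(b,a')$.

The law of the null run does not depend on $(b,a')$. In expectation it makes $2\delta T$ parity visits and $w\delta T$ prize visits. Averaging over $(b,a')$ and using Markov's inequality, the two exceptional events have probabilities at most $4\delta T/(Bd)$ and $w\delta T/(B2^h)$. Finally, the null run outputs the correct block and prefix with probability $1/(B2^h)$. A union bound completes the proof. ∎

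### B.5 Hard Learners on the Parity Family

**Lemma 6.** *For each $\eta>0$ there is $L=L(\eta)\ge1$ such that the family of Section 4.2 satisfies:*

*(i) If $h=0$, then $T_{\rm hard}(\eta\delta)\le L(B+d)$.*

*(ii) If $h\ge1$, then $T_{\rm hard}((1+\eta)\delta)\le LBh$.*

*Proof.* Let $q=\max\{2,\lceil(3C_0+5)/\eta\rceil\}$, and fix any mechanism. We bound regret in units of score.

Two hard experiments give an unbiased estimate of $g_b(u)$ in $[-1,1]$, which we call an *evaluation*. Two experiments at a uniform $u$ give an unbiased estimate of $\alpha_b$ in $[0,2]$. Evaluations are independent given their arguments, even when arguments coincide.

(i) Let $M_b=\max_a|\hat g_b(a)|$. The best score in block $b$ is $\alpha_b+M_b$. Draw $u_1,\dots,u_{2q-1}$ independently and uniformly, and let $u_{2q}$ be their sum. Orthogonality of the characters gives

$$
S_b:=\mathbb E\prod_{i=1}^{2q}g_b(u_i)=\sum_a\hat g_b(a)^{2q}.
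$$

By Parseval's identity, $\sum_a\hat g_b(a)^2\le1$. Together with the weighted AM–GM inequality, this gives

$$
M_b\le S_b^{1/(2q)}\le M_b^{1-1/q}\le M_b+1/q .
$$

Average $q^{4q}$ independent products of evaluations, and let $\hat S_b\in[0,1]$ be the positive part of the result. Then $\mathbb E|\hat S_b-S_b|\le q^{-2q}$. The inequality $|x^{1/(2q)}-y^{1/(2q)}|\le|x-y|^{1/(2q)}$ and Jensen's inequality give

$$
\mathbb E\big|\hat S_b^{1/(2q)}-S_b^{1/(2q)}\big|\le1/q .
$$

Adding an estimate of $\alpha_b$ to $\hat S_b^{1/(2q)}$ produces a variable in $[0,3]$ whose mean is within $2/q$ of $\alpha_b+M_b$. One draw of this variable costs $O_q(1)$ experiments.

Treat these variables as $B$ bandit arms and apply Fact 1 with $q^2B$ pulls. The best score in the selected block falls short of the optimum by at most $(3C_0+4)/q$ in expectation.

In that block, evaluate $g_b$ at $N=2q^2(d+1)$ fresh uniform points. Output the pair $(a,\sigma)$ with the largest empirical value of $\sigma\hat g_b(a)$. By Hoeffding's lemma, each of the $2^{d+1}$ errors is centered and sub-Gaussian with variance proxy $1/N$. The additional regret is at most the expected maximum error, which is at most $\sqrt{2\ln(2^{d+1})/N}\le1/q$.

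The total regret is at most $(3C_0+5)/q\le\eta$, and the learner uses $O_q(B+d)$ experiments.

(ii) Let $v,\tilde v\in\mathbb F_2^h$ and $z\in\mathbb F_2^d$ be independent and uniform. Parseval's identity in $z$ gives, for each prefix $p$,

$$
W_b(p):=\mathbb E\big[g_b(v,z)\,g_b(\tilde v,z)\,\chi_p(v+\tilde v)\big]=\sum_{a:\,a'=p}\hat g_b(a)^2 .
$$

In particular, $\sum_pW_b(p)\le1$. In each block, take $\lceil32q^4\ln(2^{h+1}q)\rceil$ pairs of evaluations, and use the same pairs to estimate every $W_b(p)$. *List* the $\min\{2q^2,2^h\}$ prefixes with the largest estimates.

Fix a block. By Hoeffding's inequality and a union bound, with probability at least $1-1/q$ all its estimates are within $1/(4q^2)$ of their means. On this event, every $p$ with $W_b(p)\ge1/q^2$ is listed. Indeed, any prefix whose estimate is at least that of $p$ has weight at least $1/(2q^2)$, and there are at most $2q^2$ such prefixes.

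Treat each listed pair $(b,p)$ as a bandit arm with mean $\alpha_b+f(b,p)$. A pull costs three experiments and has values in $[0,3]$. Apply Fact 1 with $2q^4B$ pulls. The expected mean of the selected pair is within $3C_0/q$ of the largest listed mean. Output an arm with the selected block and prefix, with $a''=0$ and a uniformly random sign $\sigma$. By (1), its expected score is the mean of the selected pair.

It remains to compare the largest listed mean with the best score $s^*$. Let $(b,a,\sigma)$ be a best arm, so that $s^*=\alpha_b+|\hat g_b(a)|+f(b,a')$. Every listed pair in block $b$ has mean at least

$$
\alpha_b\ge s^*-1-|\hat g_b(a)|\ge s^*-2 .
$$

If $|\hat g_b(a)|<1/q$, every such pair has mean at least $s^*-1-1/q$. Otherwise $W_b(a')\ge1/q^2$. In that case $(b,a')$ is listed with probability at least $1-1/q$, and its mean is at least $s^*-1$.

In both cases the largest listed mean has expectation at least $s^*-1-1/q$. The regret is thus at most $1+(3C_0+1)/q\le1+\eta$, and the learner uses $O_q(Bh)$ experiments. ∎

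### B.6 Putting it together: Proofs of Theorems 2 and 3

Throughout, $n$ is sufficiently large and $\epsilon$ is sufficiently small in terms of $\lambda$.

**Proof of Theorem 2.** Fact 1 gives the upper bound $O(K/\epsilon^2)$. Since $\Phi$ is nondecreasing in $K$, Theorem 1(a)–(c) gives the upper bound $O(\Phi/\epsilon)$ when $\lambda>2$. If $K\le e^n$, then $\ln(eK/n)\le n$, so parts (a) and (b) suffice for any $\lambda>1$. We prove the lower bound in two cases.

*Case $K\le n$.* Use the rare-state family with

$$
\beta=(40\lambda C_0)^{-2},\qquad m=\min\{K,\lfloor\beta n\rfloor\},\qquad\delta=\min\{1,\ \epsilon\sqrt{n/m}/C_0\}.
$$

Then $m\ge\max\{2,\beta K/2\}$ and $\delta\ge40\lambda\epsilon$. Applying Fact 1 directly to the states $1,\dots,m$ gives regret at most $\delta C_0\sqrt{m/n}\le\epsilon$. Hence $T_{\rm hard}(\epsilon)\le n$.

Since $\delta/20>\lambda\epsilon$, Lemma 4 implies

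$$
T_{\rm soft}(\lambda\epsilon)\ge\frac{\delta m}{(20\lambda\epsilon)^2}=\Omega\left(\min\left\{\frac K{\epsilon^2},\frac{\sqrt{nK}}\epsilon\right\}\right).
$$

*Case $K>n$.* Let $\eta=1/(4\lambda)$, $L=L(\eta)$ and $\beta=\min\{2^{-7},1/(2L)\}$. Use the family of Section 4.2 with

$$
h=0,\qquad\delta=4\lambda\epsilon,\qquad B=\lfloor\beta n\rfloor,\qquad d=\min\{B,\ 6+\lfloor\ln(K/n)\rfloor\}.
$$

Then $B\ge8$ and $d\ge6$. The number of arms is $B2^{d+1}\le2^{-7}n\cdot2^7K/n=K$. Lemma 6(i) gives $T_{\rm hard}(\epsilon)\le2LB\le n$.

If $T\le Bd/(16\delta)$, Lemma 5 gives soft regret at least

$$
\delta\Big(1-\frac18-\frac14-\frac18\Big)=2\lambda\epsilon .
$$

Hence $T_{\rm soft}(\lambda\epsilon)>Bd/(16\delta)=\Omega(\Phi(n,K)/\epsilon)$. ∎

**Proof of Theorem 3.** Since $\lambda<2$, we can choose $\eta>0$ with $2(1-6\eta)/(1+\eta)>\lambda$. Let $L=L(\eta)$ and take $c\le1/L$. Use the family of Section 4.2 with

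$$
d=\Big\lfloor\frac{\ln K}3\Big\rfloor,\qquad h=\lceil\log_2d\rceil,\qquad B=\Big\lfloor\frac n{Lh}\Big\rfloor,\qquad\delta=\frac\epsilon{1+\eta}.
$$

We have $1\le h\le\log_2\ln K\le cn$, so $B\ge\max\{1,n/(2Lh)\}$. Since $n\le\ln K$ and $K$ is large, the number of arms is at most $4nd\,2^d\le K$. Lemma 6(ii) gives $T_{\rm hard}(\epsilon)\le LBh\le n$.

Suppose $T\le\eta Bd/\delta$. Because $2^h\ge d$ and $d$ is large, Lemma 5 gives soft regret at least

$$
2\delta\big(1-2^{-d/2}-5\eta-1/d\big)\ge2\delta(1-6\eta)>\lambda\epsilon .
$$

Therefore

$$
T_{\rm soft}(\lambda\epsilon)>\frac{\eta Bd}\delta=\Omega\left(\frac{n\ln K}{\epsilon\ln\ln K}\right).
$$

Taking $K=\lfloor\exp(2^{cn})\rfloor$ gives $\sup_KG_\lambda(n,K,\epsilon)\ge2^{\Omega(n)}/\epsilon$. Theorem 1(d) gives the upper bound $O(2^n/\epsilon)$. ∎
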